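# Balanced Learning to Reject without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning to reject (L2R), a classifier may pay a fixed cost to abstain. With long-tailed labels, it is natural to score the accepted predictions by their balanced error, a sum of ratios whose denominators depend on the rejector. Narasimhan et al. (2024) characterized the Bayes-optimal classifier and rejector for this objective. Their proof uses stochastic mechanisms, a convex set of confusion matrices, Lagrangian duality, and an imported uniqueness lemma. In this paper, we give a one-page proof that needs none of these. We write the excess risk exactly as an expected difference of costs, and then correct a candidate solution on a small set. The proof uses the same assumptions, applies to every minimizer, and evaluates the multipliers left unspecified in the original theorem. It also extends to differentiable functions of the group errors.

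## 1 Introduction

A classifier that may abstain has two decisions to make: which samples to accept, and what to predict on them. For the misclassification error, both decisions can be made one sample at a time, which leads to thresholding the largest class probability (Chow, 1970). This rule can, however, widen the gap between majority and minority groups (Jones et al., 2021).

Narasimhan et al. (2024) therefore study L2R with the *balanced error*, which averages the error rates of several label groups on the accepted samples. The decisions are now coupled, since rejecting a sample alters the denominators of these rates. Their main result (Theorem 1) is that the optimal solution nevertheless has a simple form. It re-weights the class probabilities, and compares the largest one with a sample-dependent threshold. To our knowledge, their argument through constrained convex optimization is the only proof in the literature. This prompts a question: *can the theorem be proved as Chow's rule is, by comparing the costs of the available actions?*

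In this paper, we show that it can. Once each group's errors are centered at their optimal rate, the optimal rule has zero centered error under *any* group weights. We may therefore compare it with a competitor using the competitor's own denominators, and this comparison is exact.

Our contributions are as follows:

(i) We prove the theorem from one identity and an exchange on a small set. The complete argument is in Appendix A.1, and uses only elementary probability (§3, Table 1).

(ii) The same argument shows that every minimizer has the stated form, and gives a formula for the multipliers (Theorem 1).

(iii) We extend the argument to differentiable metrics and to stochastic mechanisms, which recovers the more general Theorem 12 of Narasimhan et al. (2024) as well (§4).

Table 1: Ingredients of the two proofs. Lemma numbers refer to Narasimhan et al. (2024).

| Task | Narasimhan et al. (2024) | This paper |
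|---|---|---|
| Choosing competitors | Convex set of confusion matrices of stochastic mechanisms (Lemma 9) | One deterministic modification of the minimizer |
| Handling denominators | Auxiliary variables, constraints and strong duality (Lemma 11) | An exact identity, Eq. (5) |
| Recovering the rule | Imported uniqueness lemma for confusion matrices (Lemma 10) | Comparison of one coefficient |
| Multipliers | Existence | $\mu_k^*=e_k^*/\alpha_k^*$ |

## 2 Learning to Reject and Label Groups

We first fix notation. Let $(x,y)\sim\mathbb P$ take values in $\mathcal X\times[L]$, and let $\eta_i(x)=\mathbb P(y=i\mid x)$. All sets and functions are measurable, and ties in an $\arg\max$ go to the smallest label.

### 2.1 Learning to Reject

A classifier $h\colon\mathcal X\to[L]$ and a rejector $r\colon\mathcal X\to\{0,1\}$ together define a *rule* $g\colon\mathcal X\to[L]\cup\{\bot\}$. The rule takes the action $h(x)$ when $r(x)=0$, and the action $\bot$ (abstain) when $r(x)=1$. Every rule arises from such a pair. Each abstention costs $c>0$.

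### 2.2 Balanced Error

The labels are partitioned into $K\ge2$ non-empty groups $G_1,\dots,G_K$, such as head and tail. For a label $i$, we write $[i]$ in subscripts for the index of its group. The *coverage* and *error* of a rule on group $k$ are

$$\pi_k(g)=\mathbb P\big(g(x)\ne\bot,\ y\in G_k\big),\qquad e_k(g)=\mathbb P\big(y\ne g(x)\mid g(x)\ne\bot,\ y\in G_k\big).\tag{1}$$

We call $g$ *admissible* if every $\pi_k(g)$ is positive, so that all its errors are defined. Its *balanced L2R risk* is then

$$R(g)=\frac1K\sum_{k\in[K]}e_k(g)+c\cdot\mathbb P(g(x)=\bot).\tag{2}$$

This is Eq. (6) of Narasimhan et al. (2024).

## 3 A Direct Analysis of the Balanced Error

We review the existing arguments, describe the identity that replaces them, and then state the theorem.

### 3.1 Is Convex Duality Needed?

Narasimhan et al. (2024) fix the coverages at their optimal values, and dualize the resulting equality constraints over the set of attainable confusion matrices. A uniqueness lemma from Narasimhan et al. (2022) then identifies the minimizer of the Lagrangian with that of the constrained problem. This route requires a constraint qualification. Over a general convex set, feasibility alone does not supply multipliers, and the usual relative-interior condition fails if, for example, the optimal rule rejects nothing. Our argument has no constraints, so the issue does not arise.

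The closest alternative comes from classification without rejection. There, the optimal classifier for a smooth monotone metric is cost-sensitive, with costs given by the gradient at the optimal confusion matrix (Ramaswamy et al., 2015; Narasimhan et al., 2015; Wang et al., 2019). The same first-order principle underlies our proof, and adapting those arguments to Eq. (2) would give the same coefficients. However, they differentiate along mixtures of classifiers. To apply them to a minimizer over deterministic pairs, one must also show that randomization cannot lower the risk. Our proof needs neither that step nor a derivative.

### 3.2 Formulation with Centered Costs

Fix an admissible rule $g^*$, and let $e_k^*=e_k(g^*)$. For group weights $w\in\mathbb R^K$, we assign each action a cost:

$$\ell_w(x,j)=\sum_{i\in[L]}w_{[i]}\cdot\big(\mathbf 1(i\ne j)-e^*_{[i]}\big)\cdot\eta_i(x)\quad\text{for }j\in[L];\qquad \ell_w(x,\bot)=c.\tag{3}$$

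Each admissible rule $g$ comes with its own weights,

$$w_k(g)=\frac1{K\cdot\pi_k(g)}.\tag{4}$$

As we check in Appendix A.1, these weights express the excess risk with no remainder:

$$R(g)-R(g^*)=\mathbb E\big[\ell_{w(g)}(x,g(x))-\ell_{w(g)}(x,g^*(x))\big].\tag{5}$$

Changing $g^*$ on a small set barely moves the weights. An optimal $g^*$ must therefore already take the cheapest action under $w(g^*)$.

Both devices have a long history. Centering a ratio at its optimal value is the transform of Dinkelbach (1967). It has been used for sums of ratios with inverse-denominator weights (Jong, 2012), and for linear-fractional classification metrics (Narasimhan et al., 2015; Kotłowski et al., 2026). Modification on a small set is the needle variation of optimal control (Pontryagin et al., 1962). Lipton et al. (2014) use a local comparison of this kind for the F-measure, and Alexandari et al. (2018) choose abstentions by their estimated effect on a metric. For a single selective error, Franc et al. (2023) characterize all optimal rejectors. What we add is the combination of the two devices into an exact and elementary proof for Eq. (2).

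### 3.3 Bayes-optimal Classifier and Rejector

We keep the two assumptions of Narasimhan et al. (2024).

**Assumption 1.** The vector $\eta(x)$ is continuous, i.e., it has a density on the probability simplex.

**Assumption 2.** The risk in Eq. (2) has a minimizer $(h^*,r^*)$ whose rule $g^*$ is admissible.

As there are finitely many groups, admissibility is the same as the original requirement that all coverages be at least some $\kappa>0$. We use Assumption 1 only through the following consequence:

$$\mathbb P\big(\langle a,\eta(x)\rangle=0\big)=0\qquad\text{for every non-zero }a\in\mathbb R^L.\tag{6}$$

This holds because such a hyperplane misses a vertex of the simplex, and so meets the simplex in a set of zero volume.

**Theorem 1.** *Suppose Assumption 1 holds, and let $(h^*,r^*)$ be any minimizer as in Assumption 2. Set*

$$\alpha_k^*=K\cdot\mathbb P\big(r^*(x)=0,\ y\in G_k\big),\qquad \mu_k^*=e_k^*/\alpha_k^*,$$

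*and define*

$$\begin{aligned}\hat h(x)&=\operatorname*{arg\,max}_{j\in[L]}\frac{\eta_j(x)}{\alpha^*_{[j]}};\\ \hat r(x)=1&\iff\max_{j\in[L]}\frac{\eta_j(x)}{\alpha^*_{[j]}}<\sum_{i\in[L]}\Big(\frac1{\alpha^*_{[i]}}-\mu^*_{[i]}\Big)\cdot\eta_i(x)-c.\end{aligned}\tag{7}$$

*Then $\alpha^*\in(0,K)^K$. Almost surely, $r^*(x)=\hat r(x)$, and $h^*(x)=\hat h(x)$ whenever $x$ is accepted. In particular, $(\hat h,\hat r)$ minimizes Eq. (2), and $\alpha_k^*=K\cdot\mathbb P(\hat r(x)=0,\ y\in G_k)$.*

This contains Theorem 1 of Narasimhan et al. (2024). No closer agreement between the two pairs can be required, since the risk ignores null sets and the predictions made on rejected samples.

The proof also applies to a single group with $L\ge2$, except that $\alpha_1^*$ may then equal the endpoint $1$. Our reading of "continuous" is the standard one in this literature (Ramaswamy et al., 2015, Assumption A). Appendix B shows that the original statement would be false if the word only meant that $\eta(x)$ has no atoms.

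**Remark 1 (Meaning of the Multipliers).** The coefficient of $\eta_i(x)$ in the threshold is $(1-e^*_{[i]})/\alpha^*_{[i]}$, the group's accuracy divided by its scaled coverage. A sample is thus rejected when its weighted chance of being classified correctly falls more than $c$ below the benchmark set by the accepted samples. This is a necessary condition. We do not claim that every rule which reproduces its own coverages and errors through Eq. (7) is optimal.

## 4 Extension to Differentiable Metrics

We now replace the average in Eq. (2) by a function $\psi\colon[0,1]^K\to\mathbb R$:

$$R_\psi(g)=\psi\big(e_1(g),\dots,e_K(g)\big)+c\cdot\mathbb P(g(x)=\bot).\tag{8}$$

The proof of Theorem 1 does not depend on this section.

### 4.1 Bayes-optimal Classifier and Rejector

The partial derivatives of $\psi$ take the place of the uniform weights $1/K$.

**Theorem 2.** *Suppose Assumption 1 holds, and let $g^*$ be an admissible minimizer of $R_\psi$. Suppose $\psi$ is differentiable at $e^*=(e_k(g^*))_k$, with a non-zero gradient $\beta\in[0,\infty)^K$. Let $u_k=\beta_k/\pi_k(g^*)$. Then $g^*$ agrees almost surely with the rule defined by*

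$$\hat h(x)=\operatorname*{arg\,max}_{j}u_{[j]}\eta_j(x);\qquad \hat r(x)=1\iff\max_j u_{[j]}\eta_j(x)<\sum_i u_{[i]}\big(1-e^*_{[i]}\big)\eta_i(x)-c.$$

This covers every weighted average of the group errors, and the G-mean when all $e_k^*<1$. It need not apply to the worst-group error, which is not differentiable where the largest errors tie.

### 4.2 Stochastic Mechanisms

A stochastic mechanism takes action $a$ on input $x$ with some probability $q_a(x)$. Following Narasimhan et al. (2024), we include this randomness in the probabilities in Eqs. (1), (2) and (8). Allowing such mechanisms does not change the conclusions.

**Lemma 3.** *Suppose Assumption 1 holds and $\psi$ is continuous.*

*(a) A minimizer of $R_\psi$ among admissible rules is also a minimizer among admissible stochastic mechanisms.*

*(b) Theorems 1 and 2 remain valid when $g^*$ is a minimizer among admissible stochastic mechanisms.*

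For $\psi(z)=\sum_k\beta_kz_k$, Theorem 2 and Lemma 3 give Theorem 12 of Narasimhan et al. (2024), with multipliers $\beta_ke_k^*/\pi_k(g^*)$.

## 5 Conclusion

The Bayes-optimal solution for balanced L2R follows from centering the group errors and exchanging actions on a small set. The argument also expresses the multipliers through the optimal group errors and coverages. It would be interesting to see whether estimating these quantities can replace the search over multipliers in plug-in methods, particularly when the class probabilities are inexact.

# Appendix

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

*Proof.* The $K\ge2$ coverages of $g^*$ are positive and sum to at most one, so $\alpha^*\in(0,K)^K$. Let $\hat g$ be the rule defined by Eq. (7), and write $w_k^*=w_k(g^*)=1/\alpha_k^*$. The remaining claims follow once we show that $g^*=\hat g$ almost surely.

**Step 1: The excess risk is a difference of costs.** For any admissible $g$ and any $w$, taking expectations in Eq. (3) and collecting the labels by group gives

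$$\mathbb E\big[\ell_w(x,g(x))\big]=\sum_{k\in[K]}w_k\cdot\pi_k(g)\cdot\big(e_k(g)-e_k^*\big)+c\cdot\mathbb P(g(x)=\bot).\tag{9}$$

For the rule $g^*$, the sum vanishes whatever $w$ is. For the rule $g$ with $w=w(g)$, the sum is $\frac1K\sum_k(e_k(g)-e_k^*)$. Subtracting the two cases gives Eq. (5):

$$R(g)-R(g^*)=\mathbb E\big[\ell_{w(g)}(x,g(x))-\ell_{w(g)}(x,g^*(x))\big].$$

**Step 2: Under $w^*$, the action $\hat g(x)$ is almost surely the unique cheapest one.** By Eq. (3),

$$\ell_{w^*}(x,j)=\sum_{i\in[L]}\Big(\frac1{\alpha^*_{[i]}}-\mu^*_{[i]}\Big)\eta_i(x)-\frac{\eta_j(x)}{\alpha^*_{[j]}},\qquad \ell_{w^*}(x,\bot)=c=\sum_{i\in[L]}c\,\eta_i(x).$$

Thus $\hat h(x)$ is a cheapest label, and $\hat r(x)=1$ exactly when abstaining is cheaper still.

Each cost above is a linear form in $\eta(x)$. The coefficient of $\eta_j(x)$ is $-\mu^*_{[j]}\le0$ for the action $j$. It is strictly larger for every other action: $1/\alpha^*_{[j]}-\mu^*_{[j]}$ for another label, and $c$ for $\bot$. The $L+1$ forms are therefore distinct, and by Eq. (6), ties have probability zero.

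**Step 3: A minimizer takes the cheapest action.** Suppose $\mathbb P(g^*(x)\ne\hat g(x))>0$. By Step 2, there is a $\delta>0$ for which

$$A=\big\{x:\ \ell_{w^*}(x,\hat g(x))\le\ell_{w^*}(x,g^*(x))-3\delta\big\}$$

has positive probability. Eq. (6), applied to the form $\eta_1-t\sum_i\eta_i$, shows that $\eta_1(x)$ has no atoms. Hence $\mathbb P(A\cap\{\eta_1\le t\})$ rises continuously from $0$ to $\mathbb P(A)$, and $A$ has subsets $B$ of arbitrarily small positive probability.

Let $g$ equal $\hat g$ on $B$ and $g^*$ elsewhere. Then $|\pi_k(g)-\pi_k(g^*)|\le\mathbb P(B)$ for every $k$. We may therefore take $B$ so small that $g$ is admissible and $\max_k|w_k(g)-w_k^*|\le\delta$. Since $|\mathbf 1(i\ne j)-e^*_{[i]}|\le1$ and $\sum_i\eta_i(x)=1$, replacing $w^*$ by $w(g)$ moves each cost in Eq. (3) by at most $\delta$. Step 1 now gives

$$R(g)-R(g^*)\le(-3\delta+2\delta)\cdot\mathbb P(B)<0,$$

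which contradicts the optimality of $g^*$. □

### A.2 Proof of Theorem 2

*Proof.* We repeat Appendix A.1 with $w_k(g)=\beta_k/\pi_k(g)$, so that $w^*=u$.

For Step 1, suppose $g$ differs from $g^*$ only on a set $B$. The numerator and denominator of each $e_k$ change by at most $\mathbb P(B)$. Hence $e_k(g)-e_k^*=O(\mathbb P(B))$ as $\mathbb P(B)\to0$. Differentiability and Eq. (9) give

$$R_\psi(g)-R_\psi(g^*)=\mathbb E\big[\ell_{w(g)}(x,g(x))-\ell_{w(g)}(x,g^*(x))\big]+o(\mathbb P(B)).$$

For Step 2, we have $\ell_u(x,j)=\sum_iu_{[i]}(1-e^*_{[i]})\eta_i(x)-u_{[j]}\eta_j(x)$, so the stated rule takes a cheapest action. The same comparison of coefficients separates every pair of actions, except for two labels that both have weight zero. Such labels are almost surely not cheapest. Indeed, some label $j$ has $u_{[j]}>0$, and $\eta_j(x)>0$ almost surely by Eq. (6).

If $g^*$ disagreed with the stated rule with positive probability, Step 3 would give

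$$R_\psi(g)-R_\psi(g^*)\le-\delta\cdot\mathbb P(B)+o(\mathbb P(B)).$$

This is negative for small $\mathbb P(B)$, a contradiction. □

### A.3 Proof of Lemma 3

Part (a) rests on an elementary, approximate form of the purification of Dvoretzky et al. (1951), which we prove directly.

*Proof.* (a) Fix an admissible mechanism $q$ and $\epsilon>0$. Partition the simplex into finitely many Borel cells of $\ell_1$-diameter at most $\epsilon$. Let $z_m$ be a point of the $m$-th cell, and let $X_m$ be the preimage of that cell under $\eta$.

Since $\eta_1(x)$ has no atoms, thresholds on $\eta_1$ cut $X_m$ into pieces of probability $\mathbb E[q_a(x)\mathbf 1(x\in X_m)]$, one for each action $a$. Let $g$ take action $a$ on the corresponding pieces. Then $D_a(x)=\mathbf 1(g(x)=a)-q_a(x)$ integrates to zero on each $X_m$, and $|D_a|\le 1$. Therefore

$$\big\|\mathbb E[D_a(x)\,\eta(x)]\big\|_1=\Big\|\sum_m\mathbb E\big[\mathbf 1(x\in X_m)\,D_a(x)\,(\eta(x)-z_m)\big]\Big\|_1\le\epsilon.$$

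As $\epsilon\to0$, the joint law of the label and the action under $g$ thus tends to that under $q$. So $g$ is eventually admissible, and $R_\psi(g)\to R_\psi(q)$. A minimizer among rules consequently has risk at most $R_\psi(q)$.

(b) A stochastic mechanism is the same as a rule on the enlarged instance $(x,\omega)$, where $\omega$ is uniform on $[0,1]$ and independent of $(x,y)$. The class probabilities given $(x,\omega)$ are still $\eta(x)$. Theorems 1 and 2 therefore apply on the enlarged space, and the rules they produce do not depend on $\omega$. □

## B Role of the Continuity Assumption

We show that Assumption 1 cannot be weakened to the absence of atoms. Let $G_1=\{1,2,3\}$, $G_2=\{4,5,6\}$ and $c=0.1$. Let $x=(p,U)$, where $p=1/4$ with probability $0.9$ and $p=3/4$ otherwise, and $U$ is independent and uniform on $[0,1]$. The vector

$$\eta(x)=\tfrac14\big(3p,\ pU,\ p(1-U),\ 3(1-p),\ (1-p)U,\ (1-p)(1-U)\big)$$

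has no atoms.

**An admissible minimizer exists.** It suffices to predict only the labels $1$ and $4$, which are the most probable in their groups. The risk then depends only on the four masses $\mathbb P(p=s,\ g(x)=j)$, for $s\in\{1/4,3/4\}$ and $j\in\{1,4\}$. Any non-negative masses compatible with the law of $p$ can be realized using $U$.

If the total accepted mass is below $0.1$, scaling it up to $0.1$ preserves the errors and lowers the rejection cost. The remaining choices form a compact set on which both coverages are at least $1/40$. The risk is continuous on this set, and so attains its minimum.

**No pair of the form in Eq. (7) is optimal.** For any positive $\alpha^*$ and any $\mu^*$, the rejector in Eq. (7) depends only on $p$. It is inadmissible if it accepts neither value of $p$. If it accepts exactly one value, the two group accuracies sum to at most $3/4$, so the risk is at least $5/8$. If it accepts both, the coverages are $0.3$ and $0.7$, and the risk is at least

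$$1-\frac38\cdot\mathbb E\Big[\max\Big\{\frac p{0.3},\frac{1-p}{0.7}\Big\}\Big]=\frac{61}{112}>0.54.$$

Now consider the rule that predicts $1$ when $p=3/4$, predicts $4$ when $p=1/4$ and $U\le1/9$, and abstains otherwise. Both of its group errors are $7/16$, and it abstains with probability $0.8$. Its risk is $0.5175$, which is below both bounds.
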